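\documentclass[11pt,letterpaper]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage{booktabs}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\Gap}{Gap}
\newcommand{\E}{\mathbb E}

\newcounter{algorithm}
\newenvironment{algobox}[1]{%
  \begin{figure}[htbp]
  \refstepcounter{algorithm}
  \hrule\smallskip
  \noindent\textbf{Algorithm \thealgorithm. #1}\par\smallskip
  \hrule\smallskip\small
}{%
  \smallskip\hrule
  \end{figure}
}

\title{Minimax Last-Iterate Convergence in Matrix Games\\
from One Supermartingale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the minimax last-iterate rate for zero-sum matrix
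games with bandit payoffs and observed opponent actions. For $d$ actions per
player, \citet{zhang2026} obtained a duality gap of
$\mathcal O(\sqrt{d/t}\,\log^{3/2}(dt/\delta))$ at all rounds $t$, with
probability at least $1-\delta$. We replace the concentration and regret
analysis behind this result by one explicit supermartingale. We also show that
phases are unnecessary. A single loop, which takes only $d$ as input and uses
$\mathcal O(d)$ time and memory per round, satisfies the bound with constant
$90$ and a better dependence on $\delta$. The proof consists of two lemmas, and
its only outside tool is Ville's inequality. The same two lemmas prove the
theorem for the original phased algorithm.
\end{abstract}

\section{Introduction}\label{sec:introduction}

We consider two players who repeatedly play an unknown zero-sum matrix game
with $d$ actions each. In every round they see the two sampled actions and one
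noisy payoff. Regret minimization brings the time average of their strategies
close to a Nash equilibrium \citep{freund1999}. Last-iterate convergence asks
for more: the strategies from which actions are drawn must themselves approach
equilibrium, so all exploration has to take place through nearly optimal play.

In this feedback model, \citet{hait2026} obtain a duality gap of
$\widetilde{\mathcal O}(d^2/\sqrt t)$ at every round $t$.
\citet{zhang2026}, the work closest to ours, improves this to
$\widetilde{\mathcal O}(\sqrt{d/t})$ and observes that the bandit lower bound
of \citet{mannor2004} makes this rate optimal up to logarithms. Zhang's
algorithm plays an average of auxiliary strategies and restarts in phases of
increasing accuracy. Its analysis uses five lemmas. They give concentration
bounds for biased loss estimates, a pathwise regret bound, a joint regret bound
for the true losses, a conversion of regret to duality gap, and a bound on the
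length of a phase. An induction over phases then gives the rate. This suggests
a question:
\begin{quote}
\emph{Can the minimax rate be read off from a single potential, with no regret
decomposition and no phases?}
\end{quote}

\begin{table}[t]
  \centering
  \caption{Last-iterate guarantees with bandit payoffs and observed opponent
  actions. Each holds at all rounds with probability at least $1-\delta$.}
  \label{tab:comparison}
  \small
  \renewcommand{\arraystretch}{1.3}
  \begin{tabular}{@{}lccc@{}}
    \toprule
    Work & Duality gap at round $t$ & Phases & Tuned to $\delta$\\
    \midrule
    \citet{hait2026} & $\widetilde{\mathcal O}(d^2/\sqrt t)$ & Yes & Yes\\
    \citet{zhang2026} & $\mathcal O\bigl(\sqrt{d/t}\,\log^{3/2}(dt/\delta)\bigr)$
      & Yes & Yes\\
    \textbf{Algorithm~\ref{alg:main}}
      & $90\sqrt{d\log(dt)/t}\,\log(dt/\delta)$ & \textbf{No} & \textbf{No}\\
    \bottomrule
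  \end{tabular}
\end{table}

\paragraph{Our results.}
We show that it can. For every $\delta\in(0,1)$, with probability at least
$1-\delta$, the strategies played by Algorithm~\ref{alg:main} satisfy
\[
  \Gap(x_t,y_t)\le90\sqrt{\frac{d\log(dt)}{t}}\,\log\frac{dt}{\delta}
  \qquad\text{for all }t\ge1
\]
(Theorem~\ref{thm:upper}(i)). This implies the bound of
\citet[Theorem~1]{zhang2026}, under the same assumptions and at the same
$\mathcal O(d)$ cost per round. The algorithm never restarts and knows neither
the horizon nor $\delta$; see Table~\ref{tab:comparison}. Our lemmas also apply
to Zhang's own algorithm with its parameters unchanged, so they prove that
theorem exactly as it was stated (Theorem~\ref{thm:upper}(ii)).

\paragraph{Technical ideas.}
We keep the central mechanism of \citet{zhang2026}: a ratio correction whose
negative drift offsets the variance of importance weighting, provided the step
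shrinks when the importance ratios are large. We also use that paper's
telescoping argument to show that steps cannot stay small for long.

Our first simplification is a potential that has the duality gap itself in its
exponent. In one round, each of its terms is multiplied by a predictable factor
and by the geometric mean of four random factors. The arithmetic--geometric
mean inequality separates these four, so we need only their individual
expectations. No regret or cumulative estimation error has to be bounded.

Our second simplification is to use the largest step that this calculation
permits, both as the learning rate and as the averaging weight. The potential
bounds the gap by a logarithm divided by the total weight accumulated so far.
With this step, the total weight after $t$ rounds is at least of order
$\sqrt{t/(d\log(dt))}$, so there is no reason to restart.

\section{Preliminaries}\label{sec:preliminaries}

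\paragraph{Notation.}
We write $[d]=\{1,\ldots,d\}$, $\Delta_d$ for the probability simplex in
$\mathbb R^d$, and $\mathbf 1$ for the vector of ones. A vector is positive if
all its coordinates are. Logarithms have base $e$, and $\widetilde{\mathcal O}$
omits logarithmic factors.

\paragraph{Problem formulation.}
Let $d\ge2$ and let $A\in[-1,1]^{d\times d}$ be the unknown loss matrix of the
row player. Before round $t$, the common history $\mathcal F_{t-1}$ determines
strategies $x_t,y_t\in\Delta_d$. Given this history, actions $I_t\sim x_t$ and
$J_t\sim y_t$ are drawn independently. Both players see $I_t$, $J_t$, and a
payoff $R_t\in[-1,1]$ with
$\E[R_t\mid\mathcal F_{t-1},I_t,J_t]=A_{I_tJ_t}$. We want to bound
$\Gap(x_t,y_t)$ for all $t$ on one event of high probability, where
\[
  \Gap(x,y)=\max_{i,j\in[d]}\bigl[(A^\top x)_j-(Ay)_i\bigr]\in[0,2].
\]

\paragraph{Ville's inequality.}
If $(M_t)_{t\ge1}$ is a nonnegative supermartingale with deterministic $M_1>0$,
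and $\rho\in(0,1)$, then with probability at least $1-\rho$ we have
$M_t\le M_1/\rho$ for all $t$ \citep{ville1939}.

\section{Algorithm}\label{sec:algorithm}

The state consists of positive auxiliary strategies $u_t,v_t\in\Delta_d$ and
positive vectors $X_t,Y_t\in\mathbb R^d$ with a common coordinate sum $\tau_t$.
The played strategies are $x_t=X_t/\tau_t$ and $y_t=Y_t/\tau_t$.

\paragraph{Adaptive averaging.}
As in \citet{cai2025} and \citet{zhang2026}, the players play averages of their
auxiliary strategies:
\begin{equation}\label{eq:average}
  X_{t+1}=X_t+a_tu_t,\qquad Y_{t+1}=Y_t+a_tv_t,\qquad \tau_{t+1}=\tau_t+a_t.
\end{equation}
We choose the step
\begin{equation}\label{eq:step}
  a_t=\frac1{4\tau_tS_t},\qquad\text{where}\qquad
  S_t=\sum_i\frac{u_{t,i}}{x_{t,i}}+\sum_j\frac{v_{t,j}}{y_{t,j}}.
\end{equation}

\paragraph{Estimating the auxiliary losses.}
The row player's observed loss is $\ell_t=(1+R_t)/2\in[0,1]$, and the column
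player's is $1-\ell_t$. Define the scaled importance weights
\[
  w_{t,i}=a_t\frac{\mathbf 1\{I_t=i\}\,v_{t,J_t}}{x_{t,i}\,y_{t,J_t}},\qquad
  w'_{t,j}=a_t\frac{\mathbf 1\{J_t=j\}\,u_{t,I_t}}{x_{t,I_t}\,y_{t,j}}.
\]
Thus $\ell_tw_{t,i}$ is an unbiased estimate of $a_t$ times the loss of row $i$
against $v_t$. With $\phi(\ell,w)=1/(1+\ell w)$, we form the multipliers
\begin{equation}\label{eq:multipliers}
  m_{t,i}=\phi(\ell_t,w_{t,i}),\qquad m'_{t,j}=\phi(1-\ell_t,w'_{t,j}).
\end{equation}

\paragraph{Multiplicative weights with ratio correction.}
The auxiliary strategies are updated by
\begin{equation}\label{eq:auxiliary}
  u_{t+1,i}=\frac{u_{t,i}\,m_{t,i}}{Z_t}\cdot\frac{X_{t,i}}{X_{t+1,i}},\qquad
  v_{t+1,j}=\frac{v_{t,j}\,m'_{t,j}}{Z'_t}\cdot\frac{Y_{t,j}}{Y_{t+1,j}},
\end{equation}
where $Z_t$ and $Z'_t$ make the coordinates sum to one. The last factor in each
update is Zhang's ratio correction. Algorithm~\ref{alg:main} collects these
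steps. Each player can run it alone from the common observations, in
$\mathcal O(d)$ time and memory per round.

\begin{algobox}{Ratio-corrected multiplicative weights without phases}\label{alg:main}
\begin{tabbing}
\qquad\=\kill
\textbf{Input:} $d\ge2$.\\
Set $X_1=Y_1=u_1=v_1=\mathbf 1/d$ and $\tau_1=1$.\\
\textbf{for} $t=1,2,\ldots$ \textbf{do}\\
\>Play $x_t=X_t/\tau_t$ and $y_t=Y_t/\tau_t$, and observe $(I_t,J_t,R_t)$.\\
\>Compute $a_t$ by \eqref{eq:step} and $X_{t+1},Y_{t+1},\tau_{t+1}$ by \eqref{eq:average}.\\
\>Compute $u_{t+1},v_{t+1}$ by \eqref{eq:multipliers} and \eqref{eq:auxiliary}.\\
\textbf{end for}
\end{tabbing}
\end{algobox}

\paragraph{Comparison with prior algorithms.}
The algorithm of \citet{zhang2026} resets a target accuracy, a failure
probability, a baseline weight, and a learning rate in every phase. The step
\eqref{eq:step} replaces all four. That algorithm also uses the multiplier
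$\phi(\ell,w)=\exp(-\ell w/(1+w))$, which comes from implicit exploration. This
second difference is minor, and our analysis covers both multipliers.

\section{Theoretical Guarantees and Analysis}\label{sec:theory}

\subsection{Last-iterate Guarantees}

\begin{theorem}[Last-iterate convergence at all rounds]\label{thm:upper}
Let $d\ge2$, $A\in[-1,1]^{d\times d}$, and $\delta\in(0,1)$. In the model of
Section~\ref{sec:preliminaries}, each of the following holds with probability
at least $1-\delta$.
\begin{enumerate}
\renewcommand{\labelenumi}{\textnormal{(\roman{enumi})}}
\item The strategies played by Algorithm~\ref{alg:main} satisfy
\[
  \Gap(x_t,y_t)\le90\sqrt{\frac{d\log(dt)}{t}}\,\log\frac{dt}{\delta}
  \le90\sqrt{\frac dt}\left[\log\frac{dt}{\delta}\right]^{3/2}
  \qquad\text{for all }t\ge1.
\]
\item The strategies played by the phased algorithm of \citet{zhang2026}
satisfy $\Gap(x_t,y_t)\le C\sqrt{d/t}\,[\log(dt/\delta)]^{3/2}$ for all
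$t\ge1$, where $C$ is a universal constant.
\end{enumerate}
\end{theorem}

Part~(i) establishes the minimax rate on its own, and it lowers the power of
$\log(1/\delta)$ from $3/2$ to $1$. Part~(ii) is Theorem~1 of
\citet{zhang2026}. It shows that the shorter analysis does not depend on our
changes to the algorithm.

\subsection{Theoretical Analysis}\label{sec:analysis}

The proof has two steps. We show that $\tau_t\Gap(x_t,y_t)$ stays logarithmic,
and then that $\tau_t$ grows. Appendix~\ref{app:proofs} proves both in full.

To cover both algorithms, we call the recursion \eqref{eq:average},
\eqref{eq:multipliers}, \eqref{eq:auxiliary} an \emph{admissible run} if it
starts from a fixed positive state with $u_1=x_1$, $v_1=y_1$, and $\tau_1\ge1$,
each $a_t$ is determined by $\mathcal F_{t-1}$, and
\begin{equation}\label{eq:admissible}
  0\le a_t\le\frac1{4\tau_tS_t},\qquad\quad
  \frac1{1+\ell w}\le\phi(\ell,w)\le1-\ell w+2w^2
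  \quad(\ell\in[0,1],\ w\ge0).
\end{equation}
Algorithm~\ref{alg:main} is admissible because $1/(1+z)\le1-z+z^2$ for $z\ge0$.
Both lemmas involve the quantity
\[
  \Lambda_t=\log\frac{\tau_t}{\min_iX_{1,i}}+\log\frac{\tau_t}{\min_jY_{1,j}}.
\]

\begin{lemma}[Gap and total weight]\label{lem:gap}
In an admissible run,
\[
  M_t=\sum_{i,j\in[d]}
  \frac{\exp\bigl(\frac18[(A^\top X_t)_j-(AY_t)_i]\bigr)}
       {(u_{t,i}X_{t,i}\,v_{t,j}Y_{t,j})^{1/4}}
\]
satisfies $\E[M_{t+1}\mid\mathcal F_{t-1}]\le M_t$. Consequently, for every
$\rho\in(0,1)$, with probability at least $1-\rho$,
\begin{equation}\label{eq:gap}
  \tau_t\Gap(x_t,y_t)\le\tau_1\Gap(x_1,y_1)+4\Lambda_t+8\log\frac{d^2}{\rho}
  \qquad\text{for all }t\ge1.
\end{equation}
\end{lemma}

The denominator is chosen because \eqref{eq:auxiliary} multiplies the product
$u_{t,i}X_{t,i}$ by exactly $m_{t,i}/Z_t$. The random part of the change in a
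term of $M_t$ is therefore the geometric mean of $Z_t$, $Z'_t$, $1/m_{t,i}$,
and $1/m'_{t,j}$. In the expectation of their sum, each player's ratio
correction cancels the other player's variance. What remains is offset by the
change in the numerator.

\begin{lemma}[Growth of the total weight]\label{lem:growth}
In an admissible run, for every $t\ge1$,
\[
  \sum_{s<t}\frac{a_sS_s}{\tau_s}\le\frac54\,d\Lambda_t.
\]
\end{lemma}

The left side adds up the relative increases of the $2d$ coordinates of $X$ and
$Y$, so it is controlled by their logarithms. This is the argument that
\citet{zhang2026} uses for the length of a phase.

\begin{proof}[Proof of Theorem~\ref{thm:upper}(i)]
Since $S_s\ge2$ and $\tau_s\ge\tau_1=1$, every step is at most one. Hence
$\tau_t\le t$ and $\Lambda_t=2\log(d\tau_t)\le2\log(dt)$. By \eqref{eq:step},
each term in Lemma~\ref{lem:growth} equals $1/(4\tau_s^2)\ge1/(4\tau_t^2)$.
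Thus $t-1\le10d\tau_t^2\log(dt)$, and since $d\tau_t^2\log(dt)\ge1$,
\[
  \frac1{\tau_t}\le\sqrt{\frac{11d\log(dt)}{t}}.
\]
By Lemma~\ref{lem:gap}, with probability at least $1-\delta$, for all $t\ge1$,
\[
  \tau_t\Gap(x_t,y_t)\le2+8\log(dt)+8\log\frac{d^2}{\delta}
  \le27\log\frac{dt}{\delta},
\]
where we used $2\le3\log d$. Multiply the two displays and note that
$27\sqrt{11}<90$.
\end{proof}

For part~(ii), each phase of Zhang's algorithm is an admissible run once its
weights are rescaled. Appendix~\ref{app:phased} checks this and adds up the
phases.

\section{Related Work}\label{sec:related}

\paragraph{Last-iterate convergence.}
When the opponent's actions are hidden, the high-probability rate under bandit
feedback was improved from $t^{-1/8}$ \citep{cai2023} to $t^{-1/5}$
\citep{cai2025} and then to $t^{-1/4}$ \citep{fiegel2026}, ignoring logarithms
and the dimension. With observed actions, \citet{hait2026} reach $t^{-1/2}$ by
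solving estimated games with a log-barrier, and \citet{zhang2026} obtains the
optimal dependence on $d$. The minimax rate, the ratio correction, and the idea
of matching that correction to the variance through a step inversely
proportional to $S_t$ are all due to Zhang. Our additions are the potential
$M_t$ and the step rule that removes the phases.

\paragraph{Potentials and smoothed estimates.}
\citet{grigoriadis1995} analyze a randomized solver for a known matrix game by
bounding the expected growth of an exponential potential of the cumulative
play. Lemma~\ref{lem:gap} follows the same plan, with a denominator that
accounts for bandit feedback. Using step sizes as averaging weights is standard
in stochastic mirror descent \citep{nemirovski2009}. Our multiplier
$1/(1+\ell w)$ amounts to exponential weights with the estimate
$\log(1+\ell w)$. This transformation underlies the analysis of implicit
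exploration by \citet{neu2015}, and \citet{sakhi2024} study it under the name
logarithmic smoothing.

\section{Conclusion}\label{sec:conclusion}

The $\widetilde{\mathcal O}(\sqrt{d/t})$ last-iterate rate with observed
opponent actions follows from one supermartingale and one telescoping sum.
These prove the theorem of \citet{zhang2026} for its original algorithm. They
also give a slightly stronger bound for an algorithm that has no phases and no
confidence parameter.

\subsection*{AI use statement}
An AI model developed the proofs and wrote this paper. The proofs have not been
formally verified.

\clearpage
\appendix

\section{Proofs of the two lemmas}\label{app:proofs}

Within one round $t$ we drop the time index, mark the next state by $+$, and
write $\E$ for expectation given $\mathcal F_{t-1}$. Put $c_i=au_i/X_i$ and
$c'_j=av_j/Y_j$, so that $X_i^+/X_i=1+c_i$ and $Y_j^+/Y_j=1+c'_j$. Since
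$S\ge2$ and $\tau\ge1$, condition \eqref{eq:admissible} gives
\begin{equation}\label{eq:small}
  a\le\frac18,\qquad \sum_ic_i+\sum_jc'_j=\frac{aS}{\tau}\le\frac14.
\end{equation}

\subsection{The supermartingale}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Let $g=(\mathbf 1+Av)/2$ and $h=(\mathbf 1-A^\top u)/2$. These vectors lie in
$[0,1]^d$ and satisfy $\langle u,g\rangle+\langle v,h\rangle=1$. Let
$K_x=\sum_iu_i^2/x_i$ and $K_y=\sum_jv_j^2/y_j$. The pair $(i,j)$ is drawn with
probability $x_iy_j$, so $\E[\ell w_i]=ag_i$ and $\E[w_i^2]=a^2K_y/x_i$. The two
bounds on $\phi$ in \eqref{eq:admissible} therefore give
\begin{equation}\label{eq:moments}
  \E[1/m_i]\le1+ag_i,\qquad \E[m_i]\le1-ag_i+2a^2K_y/x_i.
\end{equation}
By \eqref{eq:small} we have $(1-ag_i)/(1+c_i)\ge1/2$, so
\[
  \frac{1-ag_i}{1+c_i}=1-ag_i-c_i\,\frac{1-ag_i}{1+c_i}\le1-ag_i-\frac{c_i}2.
\]
Now $Z=\sum_iu_im_i/(1+c_i)$ and $\sum_iu_ic_i=aK_x/\tau$. Using
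$\sum_iu_i/x_i\le S$ and then $aS\le1/(4\tau)$, we obtain
\[
  \E[Z]\le1-a\langle u,g\rangle-\frac{a}{2\tau}K_x+2a^2SK_y
  \le1-a\langle u,g\rangle+\frac{a}{2\tau}(K_y-K_x).
\]
Exchanging the players gives $\E[1/m'_j]\le1+ah_j$ and
$\E[Z']\le1-a\langle v,h\rangle+\frac a{2\tau}(K_x-K_y)$. The terms in $K_x$
and $K_y$ cancel in the sum, which leaves
\begin{equation}\label{eq:normalizers}
  \E[Z+Z']\le2-a.
\end{equation}

Fix $i,j$ and put $b=a(1-g_i-h_j)/4=\frac a8[(A^\top u)_j-(Av)_i]$. By
\eqref{eq:average} and \eqref{eq:auxiliary}, this round multiplies the $(i,j)$
term of $M$ by
\[
  e^b\left(\frac{ZZ'}{m_im'_j}\right)^{1/4}
  \le\frac{e^b}4\left(Z+Z'+\frac1{m_i}+\frac1{m'_j}\right).
\]
By \eqref{eq:moments} and \eqref{eq:normalizers}, the right side has
conditional expectation at most
\[
  \frac{e^b}4\,(4-a+ag_i+ah_j)=e^b(1-b)\le1.
\]
Summing over $i,j$ proves $\E[M^+]\le M$.

The largest numerator in $M_t$ is $\exp(\tau_t\Gap(x_t,y_t)/8)$, and every
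denominator is at most $\sqrt{\tau_t}$. At $t=1$ the denominators equal
$\sqrt{\tau_1x_{1,i}y_{1,j}}\ge\sqrt{\tau_1}\,e^{-\Lambda_1/2}$. By Ville's
inequality, with probability at least $1-\rho$, for all $t\ge1$,
\[
  \frac{\exp(\tau_t\Gap(x_t,y_t)/8)}{\sqrt{\tau_t}}
  \le M_t\le\frac{M_1}\rho
  \le\frac{d^2}\rho\cdot
     \frac{\exp(\tau_1\Gap(x_1,y_1)/8)}{\sqrt{\tau_1}\,e^{-\Lambda_1/2}}.
\]
Taking logarithms and using $\Lambda_1+\log(\tau_t/\tau_1)\le\Lambda_t$ gives
\eqref{eq:gap}.
\end{proof}

\subsection{Growth of the total weight}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
For $0\le c\le1/4$ we have $\log(1+c)\ge c/(1+c)\ge4c/5$. Apply this to each
$c_i$ and $c'_j$ in \eqref{eq:small} and sum over rounds. The logarithms
telescope, and $X_{t,i},Y_{t,j}\le\tau_t$, so
\[
  \sum_{s<t}\frac{a_sS_s}{\tau_s}
  \le\frac54\Biggl(\sum_i\log\frac{X_{t,i}}{X_{1,i}}
                  +\sum_j\log\frac{Y_{t,j}}{Y_{1,j}}\Biggr)
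  \le\frac54\,d\Lambda_t.\qedhere
\]
\end{proof}

\section{The guarantee for the phased algorithm}\label{app:phased}

This appendix is needed only for Theorem~\ref{thm:upper}(ii). We first restate
Algorithm~1 of \citet{zhang2026}, counting rounds from the start of a phase.
Phase $k=0,1,\ldots$ starts from a positive pair $x_1=u_1$, $y_1=v_1$, which is
uniform when $k=0$. With $\Lambda_1=-\log(\min_ix_{1,i}\min_jy_{1,j})$, its
parameters are
\begin{gather*}
  \varepsilon=2^{1-k},\qquad \rho=\frac\delta{2^{k+1}},\qquad
  H=\Lambda_1+\log5+2\log\frac{2d+2}\rho,\\
  T=\max\left\{6d,\left\lceil\frac{16384dH^2}{\varepsilon^2}\right\rceil\right\},
  \qquad \eta=\frac{16H}{\varepsilon T}.
\end{gather*}
(Zhang writes $R_0,e,\tau_0$ for $\Lambda_1,\varepsilon,T$.) The played average
gives weight $T$ to the starting pair and weight $\min\{1,d/S_t\}$ to
$(u_t,v_t)$. Multiplying all weights by $\eta$ leaves the averages unchanged
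and gives \eqref{eq:average} with
\[
  \tau_1=\eta T=16H/\varepsilon\ge1,\qquad a_t=\eta\min\{1,d/S_t\}.
\]
The row update is
\[
  u_{t+1,i}\propto u_{t,i}\,e^{-a_t\widehat g_{t,i}}\frac{x_{t,i}}{x_{t+1,i}},
  \qquad
  \widehat g_{t,i}
  =\frac{\mathbf 1\{I_t=i\}\,\ell_t\,v_{t,J_t}}{x_{t,i}y_{t,J_t}+a_tv_{t,J_t}},
\]
and the column update is symmetric, with loss $1-\ell_t$. This is
\eqref{eq:auxiliary} with $\phi(\ell,w)=e^{-\theta}$, where
$\theta=\ell w/(1+w)$. The phase ends after the first round $N$ with
$\tau_{N+1}\ge4\tau_1$, and the next phase starts from $(x_{N+1},y_{N+1})$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}(ii)]
\emph{Admissibility.}
Condition on the history at the start of a phase, and freeze its state after
it ends by setting $a_t=0$. We have
$\theta\le\ell w/(1+\ell w)\le\log(1+\ell w)$. We also have
$\ell w-w^2\le\theta\le w$, so
$e^{-\theta}\le1-\theta+\theta^2\le1-\ell w+2w^2$. While the phase lasts,
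$a_t\tau_tS_t\le4\eta^2dT\le1/16$. Thus \eqref{eq:admissible} holds. By
\eqref{eq:small} and the stopping rule, $\tau_t\le5\tau_1$ at all times, so
$\Lambda_t\le\Lambda_1+2\log5\le H$.

\emph{Accuracy.}
Suppose the starting gap is at most $\varepsilon$, as it is for $k=0$. Since
$\log(d^2/\rho)\le H$, Lemma~\ref{lem:gap} gives, with probability at least
$1-\rho$,
\[
  \tau_t\Gap(x_t,y_t)\le\varepsilon\tau_1+12H\le2\varepsilon\tau_1
  \qquad\text{for all }t.
\]
The gap is then at most $2\varepsilon$ during the phase and at most
$\varepsilon/2$ at its end. The values of $\rho$ sum to $\delta$. By induction,
with probability at least $1-\delta$, every pair played in every phase $k$ has
gap at most $2^{2-k}$.

\emph{Length.}
Every round of the phase has $\eta\le a_t+a_tS_t/d$ and $\tau_t<4\tau_1$. If
the phase lasts at least $n$ rounds, Lemma~\ref{lem:growth} therefore gives
$\eta n\le4\tau_1+5H\tau_1$. Hence $N\le9HT=\mathcal O(dH^34^k)$. Since
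$a_t\le\eta$, we also have $N\ge3T\ge4^k$. The vectors $X_t,Y_t$ are
nondecreasing and $\tau_t\le5\tau_1$, so a phase reduces each played
probability by a factor of at most five. In phase $k$ this gives
$\Lambda_1\le2\log(5^kd)$ and $H=\mathcal O(\log(d/\delta)+k)$.

Finally, let $t$ be a global round in phase $k$. Then $t\ge4^{k-1}$, so
$H=\mathcal O(\log(dt/\delta))$ in each of the phases $0,\ldots,k$. Adding
their lengths gives $t=\mathcal O(4^kd\log^3(dt/\delta))$. Therefore
$2^{2-k}=\mathcal O(\sqrt{d/t}\,\log^{3/2}(dt/\delta))$, and all implied
constants are universal.
\end{proof}

\end{document}
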